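# On Sensor Sets for Which Greedy Selection Is Optimal or Near-Optimal for Every Stable System

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study greedy sensor selection for steady state Kalman filtering of stable linear systems with independent sensor noises. The greedy algorithm, with ties resolved toward the more informative sensor, is known to be optimal when the sensor information matrices are totally ordered, for example for collinear scalar sensors. We ask which other sensor sets give a guarantee that does not depend on the system. If the information matrices form two ordered chains, we show that the performance ratio is at most $1.22756\ldots$, and that this constant is sharp. We then classify all sets of scalar sensors, taking the worst case over budgets and over stable systems that may have additional unmeasured states. The ratio is bounded exactly when the measurement vectors span at most a plane. The algorithm is always optimal exactly when they lie on one line, or on two lines with noise variances satisfying explicit inequalities. These inequalities are tight for the triangular numbers $1,3,6,10,\ldots$

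## I. INTRODUCTION

In the Kalman filtering sensor selection (KFSS) problem, a designer installs $q$ sensors from a candidate set so as to minimize the steady state estimation error. The usual heuristic is the greedy algorithm, which adds the most useful sensor one step at a time.

Zhang, Ayoub and Sundaram [1] showed that KFSS is NP-hard and bounded the performance ratio of any algorithm in terms of the system matrices. They also proved that the greedy algorithm is optimal when the noises are uncorrelated and the sensor information matrices are totally ordered. Liu [2] proposed a refinement of their bound for the greedy algorithm. Liu also remarked that a total order is a strong requirement, and showed that collinear scalar sensors satisfy it. This condition involves only the sensors, so it certifies the algorithm for every system at once. However, it says nothing about sets that contain even one incomparable pair.

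Ye, Woodford, Roy and Sundaram [3] proved that KFSS has no polynomial time constant factor approximation unless P = NP. They also gave a family of three-sensor examples on which the greedy ratio is unbounded. Positive results for mean square error costs appear in [4], [5], [6], but their constants depend on the dynamics or on the prior covariance.

For static Gaussian models, Liang, Mu and Syrgkanis [7] gave conditions under which greedy sampling is optimal, including one for two sources. Jain, Seth and Tomar [8] characterized the priors for which coordinate measurements have diminishing returns. These conditions again involve the prior.

In this paper we fix the sensors and let the system be arbitrary. We ask whether Liu's collinear sets are the only sets of scalar sensors for which the greedy algorithm is always optimal, and how much is lost when the total order fails.

Our first contribution is a sharp bound for sensors of any dimension whose information matrices split into two chains. For every stable system with independent sensor noises and every budget, the ratio is at most $1.22756\ldots$ With three chains there is no such bound.

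Our second contribution is a classification of all sets of scalar sensors, according to whether the worst case ratio is one, finite or infinite. The worst case is over stable systems that may have unmeasured states. Collinearity turns out not to be necessary for optimality, and we find all the exceptions. To our knowledge, these are the first system-independent guarantees for greedy KFSS beyond the totally ordered case.

Section II formulates the problem and Section III reviews existing guarantees. Section IV contains the results, Section V gives an example, and Section VI concludes. Three auxiliary lemmas are proved in the appendix.

## II. Problem Formulation

Consider the system and sensors

$$x_{k+1}=Ax_k+\omega_k,\qquad y^i_k=C_ix_k+v^i_k,\quad i\in Q,$$

where $Q$ is finite and $A\in\mathbb R^{n\times n}$ is stable, meaning that its spectral radius is less than one. The noises $\omega$ and $v^i$ are mutually independent, white, Gaussian and of zero mean. Their covariances are $W\succeq0$, $W\ne0$, and $V_i\succ0$.

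The information matrix of sensor $i$ is $R_i=C_i^TV_i^{-1}C_i$, and $R(S)=\sum_{i\in S}R_i$ for $S\subseteq Q$. For any $R\succeq0$, the *a priori* error covariance $\Sigma=\Sigma(R)$ and the cost are defined by

$$\Sigma=W+A\Sigma(I+R\Sigma)^{-1}A^T,\qquad J(R)=\operatorname{trace}\Sigma(R).\tag{1}$$

We use the following standard facts [9].

**Lemma 1.** For stable $A$, equation (1) has a unique positive semidefinite solution. Let the stationary process $x_k$ be observed by sensors with total information matrix $R$. The steady state Kalman predictor of $x_0$ is a linear function of the past measurements with exponentially decaying coefficients. Its mean square error is $J(R)$, and no linear predictor based on these measurements has a smaller one.

KFSS asks for a set of $q$ sensors that minimizes $J(R(S))$. We denote the minimum by $J_{opt}$, and the cost of the output of Algorithm 1 by $J_{greedy}$.

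> **Algorithm 1: Greedy algorithm**
>
> 1. Set $S\leftarrow\emptyset$.
> 2. Repeat $q$ times: add to $S$ a sensor $i\notin S$ that minimizes $J(R(S)+R_i)$. In a tie, take any minimizer whose $R_i$ is maximal among the minimizers in the positive semidefinite order.

The performance ratio is $r_{greedy}=J_{greedy}/J_{opt}$. Our object of study is the worst case ratio of a sensor set,

$$\bar r(Q)=\sup r_{greedy}.$$

The supremum is over all budgets $1\le q\le|Q|$, all permitted resolutions of ties, and all stable systems $(A,W)$ of dimension $n$ or larger. In a larger dimension the $C_i$ are padded with zero columns, so the extra states are unmeasured. Our lower bounds use at most two extra states and have $W\succ0$.

A sensor is *scalar* if $C_i$ is a nonzero row vector. Its *line* is the span of $C_i$.

## III. Bound on Greedy Performance

In this section we recall what the existing methods say about $\bar r(Q)$.

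### A. Submodularity

For log-determinant objectives, submodularity gives the factor $1-1/e$ [10]. The cost (1) is in general neither submodular nor supermodular [1]. Approximate versions of these properties bound the error reduction achieved by the greedy algorithm [4], [5].

For the static problem of minimizing $\operatorname{trace}(P^{-1}+\sum_{i\in S}c_i^Tc_i)^{-1}$, Mussmann [6] bounds the ratio itself by $\max_i c_iPc_i^T+e/(e-1)$. For fixed sensors, this bound grows without limit as the prior covariance $P$ grows.

### B. Zhang's method

The bounds in [1], [2] divide an upper bound on the achieved cost by a lower bound on $J_{opt}$. They depend on $A$ and $W$, and do not give a finite bound on $\bar r(Q)$.

### C. Zhang's proposition

**Definition 1.** A *chain* is a set of sensors whose information matrices are totally ordered by $\succeq$. The *width* of $Q$ is the least number of chains that cover $Q$.

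By Dilworth's theorem [11], the width is at most two exactly when no three of the $R_i$ are pairwise incomparable. For scalar sensors, the width is the number of distinct lines.

In this language, the optimality results of [1], [2] say that width one implies $\bar r(Q)=1$.

## IV. Our Contribution

We first bound the ratio at width two, and then determine when it equals one. The upper bounds rest on the Mixing Lemma of Appendix A, which also shows that $J$ is nonincreasing and convex in $R$. The lower bounds use the systems constructed in Appendices B and C.

### A. Performance Ratio Upper Bound for Two Chains

**Assumption 1.** The set $Q$ is the disjoint union of two chains, with information matrices $U_1\succeq\dots\succeq U_M$ and $T_1\succeq\dots\succeq T_N$.

Write

$$R(i,j)=U_1+\dots+U_i+T_1+\dots+T_j,\qquad f(i,j)=J(R(i,j)).$$

By monotonicity, a set with $i$ sensors from the first chain and $j$ from the second costs at least $f(i,j)$. Hence $J_{opt}=f(i^*,j^*)$ for some $i^*+j^*=q$.

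By monotonicity and the tie rule, each greedy step takes the first unused sensor of one chain, after relabelling sensors with equal matrices. So the algorithm moves from $(i,j)$ to the cheaper of the available points $(i+1,j)$ and $(i,j+1)$.

Suppose that it ends at $(i,j)\neq(i^*,j^*)$. By symmetry we may assume $j>j^*$. Let its last step in the second chain go from $(i_0,j-1)$ to $(i_0,j)$, and put

$$\ell=j-j^*,\qquad m=i^*-i_0,\qquad \tau=\ell/m.$$

Since $m-\ell=i-i_0\ge0$, we have $1\le\ell\le m\le q$. Define

$$Z=R(i_0,j^*),\qquad X=U_{i_0+1}+\dots+U_{i^*},\qquad Y=T_{j^*+1}+\dots+T_j .$$

Then $J_{opt}=J(Z+X)$. The first $k$ terms of $X$ sum to at least $(k/m)X$, and the first $k$ terms of $Y$ sum to at least $(k/\ell)Y$. Therefore

$$J_{greedy}\le J\big(Z+(1-\tau)X+Y\big).\tag{2}$$

Let $\varphi(\theta)=J(Z+\theta\tau X+(1-\theta)Y)$. The algorithm preferred $(i_0,j)$ to $(i_0+1,j-1)$, so

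$$\varphi(0)\le f(i_0+1,j-1)\le\varphi(1/\ell).$$

Since $\varphi$ is convex, it follows that

$$\varphi(0)\le\varphi(\theta)\qquad\text{for }1/\ell\le\theta\le1.\tag{3}$$

If $\tau=1$, then $J_{greedy}\le\varphi(0)\le\varphi(1)=J_{opt}$. We therefore assume $\tau<1$.

Apply the Mixing Lemma to $Z,X,Y$. It gives vectors $b,b'$ and numbers $G,G'\geq0$ with $J_{opt}=\|b\|^2+G$ and $\varphi(0)=\|b'\|^2+G'$. By (2), for every $\mu\in[0,1]$,

$$J_{greedy}\le\|(1-\mu)b+\mu b'\|^2+\frac{(1-\mu)^2}{1-\tau}G+\mu^2G'.\tag{4}$$

**Case $\ell\ge2$.** By (3) and the Mixing Lemma with weight $1/2$,

$$\|b'\|^2+G'\le\varphi(1/2)\le\Big\|\frac{b+b'}2\Big\|^2+\frac{G}{2\tau}+\frac{G'}2 .$$

With $E=b'-b$, this reads

$$0\le\frac{G}{2\tau}-\langle b,E\rangle-\frac34\|E\|^2-\frac{G'}2.\tag{5}$$

Let $\varepsilon=2/9$. Take $\mu=\tau$ in (4) and add $2\tau(\tau+\varepsilon)$ times (5). This gives

$$J_{greedy}\le\|b\|^2+(1+\varepsilon)G+2\tau(1-\varepsilon-\tau)\langle b,E\rangle-\frac{\tau^2+3\tau\varepsilon}{2}\|E\|^2-\tau\varepsilon G'.$$

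The inner product term is at most $\varepsilon\|b\|^2+\varepsilon^{-1}\tau^2(\tfrac79-\tau)^2\|E\|^2$. For $0\le\tau\le1$,

$$\tau\big(\tfrac79-\tau\big)^2\le\max\Big\{\tfrac4{27}\big(\tfrac79\big)^3,\ \tfrac4{81}\Big\}<\tfrac2{27}=\tfrac32\varepsilon^2 .$$

So the total coefficient of $\|E\|^2$ is negative, and $J_{greedy}\le\frac{11}9J_{opt}$.

**Case $\ell=1$.** Here $\tau=1/m$ and $m\ge2$. If $G=0$, then $\mu=0$ in (4) gives $J_{greedy}\le J_{opt}$. Otherwise rescale the cost so that $G=1$, and put

$$p=\|b\|,\qquad K=\sqrt{p^2+m}.$$

By (3) and the Mixing Lemma, $\|b'\|^2+G'\le J(Z+X/m)\le K^2$. The Cauchy–Schwarz inequality in (4) now yields

$$J_{greedy}\le\big((1-\mu)p+\mu K\big)^2+(1-\mu)^2\frac m{m-1},\qquad J_{opt}=p^2+1.\tag{6}$$

For $m\ge6$, the choice $\mu=0$ gives $r_{greedy}\le6/5$.

For $m\in\{4,5\}$, take $\mu=1/8$ and use $(7p+K)^2\le\frac32(7p)^2+3K^2$. Then

$$J_{greedy}\le\frac{153}{128}p^2+\frac1{64}\Big(3m+\frac{49m}{m-1}\Big)\le\frac{29}{24}J_{opt}.$$

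For $m\in\{2,3\}$, let $\delta=K-p$ and take $1-\mu=K\delta/(\delta^2+\frac m{m-1})$. This number lies in $[0,1]$, because

$$K\delta-\delta^2=\frac{pm}{K+p}\le\frac m2\le\frac m{m-1}.$$

Then (6) becomes

$$J_{greedy}\le\frac{K^2}{1+\frac{m-1}m\delta^2}.\tag{7}$$

Put $x=\delta^2/m\in(0,1]$. From $K+p=m/\delta$ we get $K^2=m(1+x)^2/(4x)$ and $p^2=m(1-x)^2/(4x)$. Dividing (7) by $p^2+1$ gives $r_{greedy}\le g_m(x)$, where

$$g_2(x)=\frac{1+x}{1+x^2},\qquad g_3(x)=\frac{3(1+x)^2}{(3-2x+3x^2)(1+2x)}.$$

The maximum of $g_2$ is $(1+\sqrt2)/2$, at $x=\sqrt2-1$. For $g_3$, put $y=1+x$. Then

$$\frac1{g_3}=2y-\frac{19}3+\frac8y-\frac8{3y^2},\qquad \frac{d}{dy}\frac1{g_3}=\frac{2(3y^3-12y+8)}{3y^3}.$$

The cubic is convex on $[1,2]$, negative at $1$ and positive at $2$. Its only root there is $y_0=\frac4{\sqrt3}\cos\frac{5\pi}{18}$, by the triple angle formula. So the minimum of $1/g_3$ is attained at $y_0$, where it equals $3y_0+4/y_0-19/3$.

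The resulting maximum of $g_3$ exceeds $11/9$, which is the largest constant in the other cases. We have proved the following theorem.

**Theorem 1.** Let the sensor noises be independent and let $Q$ have width at most two. For every stable system and every budget, Algorithm 1 satisfies

$$r_{greedy}\le r^*\triangleq\Big(4\sqrt3\cos\frac{5\pi}{18}+\frac{\sqrt3}{\cos\frac{5\pi}{18}}-\frac{19}3\Big)^{-1}=1.22756\ldots$$

For $q=2$ it satisfies $r_{greedy}\le(1+\sqrt2)/2$.

**Corollary 1.** Both constants are sharp. Let $Q$ consist of $m$ identical scalar sensors and one scalar sensor on another line. Then $\bar r(Q)=(1+\sqrt2)/2$ for $m=2$, and $\bar r(Q)=r^*$ for $m=3$.

**Proof.** The upper bounds follow from Theorem 1, since the algorithm is optimal for $q=1$ and $q=|Q|$.

For the lower bounds, take $q=m$ and write the common information matrix as $u^Tu/m$. Choose the $p\ge0$ that corresponds to the maximizer of $g_m$. Apply the Two-Line Lemma of Appendix C with $K$ slightly smaller than $\sqrt{p^2+m}$.

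In the limit of that lemma, the sensor on the other line costs $K^2$ on its own, and each identical sensor costs $p^2+m$. So the algorithm takes the sensor on the other line first, and its final cost tends to the right side of (7). The cost of the $m$ identical sensors tends to $p^2+1$. Letting $K$ increase to $\sqrt{p^2+m}$ gives $\bar r(Q)\ge\max g_m$. ∎

**Remark 1.** The analysis and simulations in [2] suggest that the ratio grows with $|Q|$. In the worst case, the order structure matters more than the size. Two chains of any length lose less than 23%, while three sensors can have $\bar r(Q)=\infty$ by Theorem 2 below.

For two chains, the optimum can also be found by comparing at most $q+1$ values of $f$. Theorem 1 concerns the unmodified greedy algorithm, which is not given the chains.

### B. On the Converse of Zhang's Proposition

The greedy algorithm is optimal for all budgets only if there are nested optimal sets, a point of view also used in [7]. The next lemma gives a condition under which a sensor that is worth having at one budget is still worth having at the next.

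**Lemma 2.** Let $Z,U,Y\succeq0$, $0<r\le1$ and $0<s\le r/(1+2\sqrt r)$. For every stable system,

$$J(Z+(1-r)U+Y)\le J(Z+U)\quad\Longrightarrow\quad J(Z+U+Y)\le J(Z+(1+s)U).$$

**Proof.** Apply the Mixing Lemma to $Z$, $X=(1+s)U$ and $Y'=(1-r)U+Y$. The hypothesis gives

$$\|b'\|^2+G'\le J\Big(Z+\frac X{1+s}\Big)\le\|b\|^2+(1+s)G.$$

Take $\mu=1/(1+\sqrt r)$, so that $\mu(1-r)=1-\sqrt r$. Then

$$\frac{\sqrt r}{1+s}X+\mu Y'=U+\mu Y\preceq U+Y.$$

By monotonicity, the Mixing Lemma and convexity of the squared norm,

$$
\begin{aligned}
J(Z+U+Y)&\le(1-\mu)\|b\|^2+\mu\big(\|b'\|^2+G'\big)+\frac{(1-\mu)^2(1+s)}{\sqrt r}G\\
&\le\|b\|^2+(1+s)\frac{1+2\sqrt r}{(1+\sqrt r)^2}\,G .
\end{aligned}
$$

The condition on $s$ says that the coefficient of $G$ is at most one. The right side is therefore at most $\|b\|^2+G=J(Z+X)$. ∎

**Lemma 3.** Under Assumption 1, the function $i\mapsto f(i,q-i)$ is convex for each $q$. Suppose in addition that, for $1\le i<M$ and $1\le j\le N$,

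$$f(i-1,j)\le f(i,j-1)\quad\Longrightarrow\quad f(i,j)\le f(i+1,j-1),\tag{8}$$

and that the same holds with the chains exchanged. Then the greedy algorithm is optimal for every budget.

**Proof.** The ordering of the chains gives $2R(i,j)\succeq R(i-1,j+1)+R(i+1,j-1)$. The first claim follows because $J$ is nonincreasing and convex.

For the second claim, assume by induction that the greedy point $(i,j)$ is optimal for budget $i+j$. Let $(i',j')$ be a feasible point with $i'+j'=i+j+1$ and $i'\ge i+2$. Optimality gives $f(i,j)\le f(i+1,j-1)$, so (8) gives $f(i+1,j)\le f(i+2,j-1)$. By convexity, $f(i+1,j)\le f(i',j')$.

In the same way, $f(i,j+1)\le f(i',j')$ if $j'\ge j+2$. Hence one of the points considered in the next greedy step is optimal. ∎

**Corollary 2.** Under Assumption 1, suppose that $U_{i+1}\preceq U_i/3$ and $T_{j+1}\preceq T_j/3$ for all $i<M$ and $j<N$. Then $\bar r(Q)=1$.

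**Proof.** Apply Lemma 2 with $Z=R(i-1,j-1)$, $U=U_i$, $Y=T_j$, $r=1$ and $s=1/3$. Since $J(Z+\frac43U_i)\le f(i+1,j-1)$, we obtain (8). The other chain is symmetric, so Lemma 3 applies. ∎

For scalar sensors we can give the exact condition. The sensors on the line of a row vector $u$ have information matrices $a_iu^Tu$, with precisions $a_1\ge\dots\ge a_M>0$. Put $\alpha_i=a_1+\dots+a_i$ and $\alpha_0=0$. We say that the line is *well separated* if

$$a_{i+1}\le\frac{a_i}{1+2\sqrt{a_i/\alpha_i}}\qquad\text{for }1\le i<M.\tag{9}$$

This condition does not depend on the scaling of $u$.

**Theorem 2.** Let $Q$ be a set of scalar sensors with independent noises. Let $w$ be the number of their lines and $d$ the dimension of their span. With $\bar r(Q)$ as defined in Section II, the following hold.

- **(a)** If $w=1$, then $\bar r(Q)=1$.
- **(b)** If $w=2$, then $\bar r(Q)\le r^*$. Moreover, $\bar r(Q)=1$ if and only if both lines are well separated.
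- **(c)** If $w\ge3$ and $d=2$, then $1<\bar r(Q)<\infty$.
- **(d)** If $d\ge3$, then $\bar r(Q)=\infty$, and the ratio is already unbounded for $q=2$.

**Proof.** Part (a) is the result of [1], [2], and the bound in (b) is Theorem 1.

*Sufficiency in (b).* Apply Lemma 2 with

$$Z=R(0,j-1),\quad U=\alpha_iu^Tu,\quad Y=T_j,\quad r=a_i/\alpha_i,\quad s=a_{i+1}/\alpha_i.$$

Its condition on $s$ is (9), and its conclusion is (8). The same holds for the other line, so Lemma 3 applies.

*Necessity in (b).* Suppose that (9) fails at index $i$ on the first line. We find a system with

$$f(i-1,1)<f(i,0)\qquad\text{and}\qquad f(i+1,0)<f(i,1).\tag{10}$$

By the first inequality, every optimal set of size $i$ contains a sensor of the second line. By the second inequality and the convexity in Lemma 3, no optimal set of size $i+1$ does. Greedy sets are nested, so the algorithm fails for one of these two budgets.

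Use the Two-Line Lemma with $K=p+\delta$. In its limit, $f(k,0)-f(k-1,1)$ has the sign of

$$
\begin{aligned}
\Delta_k&=(1+\alpha_{k-1}\delta^2)(1+\alpha_kp^2)-\alpha_kK^2\\
&=(1-\alpha_kp\delta)^2-a_k\delta^2(1+\alpha_kp^2).
\end{aligned}
$$

Put $\delta=1/(zp)$ with $z>0$ and let $p\to\infty$. Then

$$z^2\Delta_k\to(z-\alpha_k)^2-a_k\alpha_k.$$

At $z=\alpha_i+\sqrt{a_i\alpha_i}$, this limit is zero for $k=i$. For $k=i+1$ it equals

$$\alpha_i\Big[a_i-a_{i+1}\big(1+2\sqrt{a_i/\alpha_i}\big)\Big]<0 .$$

A slightly larger $z$ and a large $p$ therefore give $\Delta_i>0>\Delta_{i+1}$. This proves (10).

*Upper bound in (c).* Any two non-collinear sensors span the same plane as $Q$. So there is an $\varepsilon\in(0,1]$, depending only on $Q$, such that $R(S)\succeq\varepsilon R(Q)$ whenever $S$ contains two non-collinear sensors.

For $q\ge2$, at least one of the sets compared in the last greedy step has this property. By the Mixing Lemma,

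$$J_{greedy}\le J(\varepsilon R(Q))\le J(R(Q))/\varepsilon\le J_{opt}/\varepsilon.$$

For $q=1$ the algorithm is optimal.

*Lower bound in (c).* We use the Embedding Lemma of Appendix B and its notation, so that $c_i\in\mathbb R^{1\times2}$. Fix a sensor row $c_0$, and let $S_0$ be the set of sensors not on its line. We will make $S_0$ the only optimal set of its size, while the first greedy choice lies outside $S_0$.

Put $H_0=\sum_{i\in S_0}c_i^Tc_i$ and $H=\sum_{i\in Q}c_i^Tc_i$. Since $w\ge3$, the matrices $H_0$ and $H-c_i^Tc_i$ are positive definite. Choose $z\ne0$ with $c_0z=0$, and put $\theta=H_0z=Hz$. For $i\in S_0$,

$$\theta^T(H-c_i^Tc_i)^{-1}\theta\ge2\theta^Tz-z^T(H-c_i^Tc_i)z=\theta^TH_0^{-1}\theta+(c_iz)^2,$$

and $c_iz\neq0$. Hence, for $\Theta=\theta\theta^T+\varepsilon I$ with $\varepsilon>0$ small,

$$\operatorname{trace}(\Theta H_0^{-1})<\operatorname{trace}\big(\Theta(H-c_i^Tc_i)^{-1}\big)\qquad\text{for all }i\in S_0.\tag{11}$$

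Take $L=\Theta^{1/2}$ and $P=tP_0$, where $P_0^{-1}=\Theta-\varepsilon'c_0^Tc_0\succ0$ and $\varepsilon'>0$ is small. Any other set of size $|S_0|$ omits some $i\in S_0$, so it costs at least $F(Q\setminus\{i\})$. By (11), $S_0$ is the only optimal set of its size for all large $t$.

On the other hand, let $z_i$ span the kernel of $c_i$. As $t\to\infty$,

$$\frac{F(\{i\})}t=\operatorname{trace}\big(\Theta(P_0^{-1}+tc_i^Tc_i)^{-1}\big)\longrightarrow\frac{z_i^T\Theta z_i}{z_i^T\Theta z_i-\varepsilon'(c_0z_i)^2}.$$

The limit is $1$ for $i\notin S_0$ and larger than $1$ for $i\in S_0$. So for large $t$ the first greedy choice lies outside $S_0$, and the algorithm fails for $q=|S_0|$.

*Part (d).* We again use the Embedding Lemma. Let $c_1,c_2,c_3$ be linearly independent. Each space $\operatorname{span}(c_3,c_i)$ meets $\operatorname{span}(c_1,c_2)$ in a proper subspace of the latter. Thus there is a row $L\in\operatorname{span}(c_1,c_2)$ that lies in none of the spaces $\operatorname{span}(c_3,c_i)$.

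Let $\Pi\succeq0$ have kernel spanned by $(L-c_3)^T$. Put $P_0=\Pi+\varepsilon I$ with $\varepsilon>0$, and

$$D(S)=\min\big\{(L-c)P_0(L-c)^T:\ c\in\operatorname{span}(c_i,\ i\in S)\big\}.$$

For a sensor on the line of $c_3$, we have $D(\{i\})\le\varepsilon\|L-c_3\|^2$. For any other sensor,

$$D(\{i\})\ge\min_\lambda\,(L-\lambda c_i)\Pi(L-\lambda c_i)^T>0.$$

Indeed, a zero minimum would give $L-\lambda c_i=\lambda'(L-c_3)$. If $\lambda'=1$, then $c_i$ is collinear with $c_3$. If $\lambda'\ne1$, then $L\in\operatorname{span}(c_3,c_i)$. Both are excluded. Fix $\varepsilon$ so small that only sensors on the line of $c_3$ minimize $D(\{i\})$.

Now take $P=tP_0$. Since $F(S)$ is the error of the best linear estimator,

$$F(S)=\min_\lambda\ t\Big(L-\sum_{i\in S}\lambda_ic_i\Big)P_0\Big(L-\sum_{i\in S}\lambda_ic_i\Big)^T+\|\lambda\|^2=tD(S)+O(1)$$

as $t\to\infty$. For large $t$ the algorithm starts on the line of $c_3$. Every pair containing such a sensor has $D>0$, whereas $D(\{1,2\})=0$. So the ratio for $q=2$ tends to infinity. ∎

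**Remark 2.** Let the noise variances on a line be proportional to the triangular numbers, so that $a_i=2/(i(i+1))$ up to a common factor. Then $a_i/\alpha_i=1/i^2$, and (9) holds with equality for every $i$. For $i=1$, condition (9) reads $a_2\le a_1/3$, so the constant $1/3$ in Corollary 2 is sharp. Neither the angle between the two lines nor their relative accuracy enters the condition.

**Remark 3.** The bound in (c) is not uniform in $Q$. Take the rows $(1,0)$, $(0,1)$ and $c_0=(\eta,\eta)$, with $\Theta=I$ and $P$ as in the proof of (c). The algorithm starts with $c_0$. For $q=2$ the ratio tends to $1+1/(2\eta^2)$ as $t\to\infty$.

## V. Numerical Example

We illustrate both theorems on a system with three states. The only nonzero entry of $A$ is $A_{31}=10^4$, and $W=\operatorname{diag}(10^4,1,1)$. Three sensors have $C_i=(1,\,0.64,\,0)$. A fourth has $C_4=(1,\,1.84,\,0)$ and noise variance $10^{-4}$.

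The calculations of Appendices B and C give $J=10002+10^8F$, where

$$\frac1F=10^{-4}+\frac{\alpha+\gamma+1.44\,\alpha\gamma}{1+0.4096\,\alpha+3.3856\,\gamma}.$$

Here $\alpha$ is the total precision of the selected sensors among the first three. We have $\gamma=10^4$ if sensor 4 is selected, and $\gamma=0$ otherwise. Table I evaluates this formula for two choices of noise variances.

**Table I. Costs and performance ratios**

| Variances of sensors 1–3 | $q$ | Best $F$ without sensor 4 | Best $F$ with sensor 4 | $r_{greedy}$ |
|---|---|---|---|---|
| 3, 3, 3 | 1 | 3.408 | 3.385 | 1 |
| 3, 3, 3 | 2 | 1.909 | 2.287 | 1.198 |
| 3, 3, 3 | 3 | 1.409 | 1.727 | 1.225 |
| 3, 9, 18 | 1 | 3.408 | 3.385 | 1 |
| 3, 9, 18 | 2 | 2.659 | 2.287 | 1 |
| 3, 9, 18 | 3 | 2.409 | 2.064 | 1 |

In both cases the algorithm starts with sensor 4. With equal variances, the ratio at $q=3$ is close to $r^*$. With variances in the proportion $1:3:6$ the algorithm is optimal, and by Theorem 2 it remains so for every other stable system.

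## VI. Conclusion and Future Work

We studied the guarantees for greedy KFSS that follow from the sensors alone, for stable systems with independent noises. The worst case ratio is $1$ for one chain of information matrices, $1.22756\ldots$ for two chains, and infinite for three. For scalar sensors we determined all sets on which the algorithm is always optimal, and all sets on which its ratio is bounded.

We have not determined the corresponding classification for vector sensors, or for systems with no additional unmeasured states. The exact worst case ratio at width two for each fixed $q\ge4$ also remains open.

## APPENDIX

### A. Mixing Lemma

Fix a stable system and matrices $Z,X,Y\succeq0$. There are vectors $b,b'$ in a real Hilbert space and numbers $G,G'\ge0$ such that

$$J(Z+X)=\|b\|^2+G,\qquad J(Z+Y)=\|b'\|^2+G',$$

and, for all $s,t>0$ and $\mu\in[0,1]$,

$$J(Z+sX)\le\|b\|^2+G/s,\tag{12}$$

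$$J(Z+sX+tY)\le\|(1-\mu)b+\mu b'\|^2+\frac{(1-\mu)^2}sG+\frac{\mu^2}tG'.\tag{13}$$

In particular, $J$ is nonincreasing and convex, and $J(sX)\le J(X)/s$ for $0<s\le1$.

These three consequences, and the idea of comparing designs through linear estimators, are classical in optimal design [12].

**Proof.** Let $x_k$ be stationary. Let $\nu^Z,\nu^X,\nu^Y$ be standard white Gaussian noises, independent of each other and of $x$. The sensors

$$y^Z=Z^{1/2}x+\nu^Z,\qquad y^X(s)=X^{1/2}x+s^{-1/2}\nu^X,\qquad y^Y(t)=Y^{1/2}x+t^{-1/2}\nu^Y$$

have information matrices $Z$, $sX$ and $tY$. We work in the space of random vectors with inner product $\mathbb E[e^Te']$.

Write the error of the Kalman predictor of $x_0$ from $(y^Z,y^X(1))$ as $b+g$. Here $g$ is the contribution of $\nu^X$, and $b$ depends only on $x$ and $\nu^Z$. Write the error of the predictor from $(y^Z,y^Y(1))$ as $b'+g'$ in the same way. By independence, $g$ and $g'$ are orthogonal to each other and to $b$ and $b'$. Put $G=\|g\|^2$ and $G'=\|g'\|^2$. The two equalities then follow from Lemma 1.

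Now feed the same two predictors with $y^X(s)$ and $y^Y(t)$. Their errors become $b+s^{-1/2}g$ and $b'+t^{-1/2}g'$. By the optimality in Lemma 1, the first predictor gives (12). Their combination with weights $1-\mu$ and $\mu$ gives (13).

Finally, take $Z=0$. Monotonicity is (13) with $\mu=0$ and $s=t=1$. Convexity is (13) with $s=1-\mu$ and $t=\mu$, together with convexity of the squared norm. The scaling bound follows from (12). ∎

### B. Embedding Lemma

Let the sensors be scalar. Write $V_i^{-1/2}C_i=c_iB$, where $B\in\mathbb R^{d\times n}$ has full row rank. For a $d\times d$ matrix $P\succ0$ and a nonzero $L\in\mathbb R^{h\times d}$, define

$$F(S)=\operatorname{trace}\Big(L\Big(P^{-1}+\sum_{i\in S}c_i^Tc_i\Big)^{-1}L^T\Big).$$

For every $\kappa>0$ there is a stable system, with $h$ additional unmeasured states and $W\succ0$, such that

$$J(R(S))=J_0+\kappa^2F(S),$$

where $J_0$ depends on neither $S$ nor $\kappa$. Hence $J$ and $F$ have the same greedy sets and the same optimal sets. The performance ratio for $J$ tends to that for $F$ as $\kappa\to\infty$.

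**Proof.** Choose $W_1\succ0$ with $BW_1B^T=P$. Let the state be $(\xi,\zeta)\in\mathbb R^{n+h}$, with the sensors acting on $\xi$, and let

$$\xi_{k+1}=\omega'_k,\qquad\zeta_{k+1}=\kappa LB\xi_k+\omega''_k,\qquad W=\operatorname{diag}(W_1,I_h).$$

Then $A^2=0$, so the system is stable. The vectors $\xi_0$ and $\omega''_{-1}$ are independent of $\xi_{-1}$ and of all past measurements. The vector $B\xi_{-1}$ has covariance $P$, and only the measurements at time $-1$ depend on it. Therefore $J(R(S))=\operatorname{trace}W_1+h+\kappa^2F(S)$. ∎

### C. Two-Line Lemma

Let all sensors be scalar and lie on the lines of two independent rows $u$ and $v$. Let $0\le p<K$ and $\delta=K-p$. There is a family of costs $F_t$, of the form in Appendix B with $h=1$, such that for every nonempty $S$ with $R(S)=\alpha u^Tu+\beta v^Tv$,

$$\lim_{t\to\infty}F_t(S)=\begin{cases}p^2+1/\alpha,&\beta=0,\\[2pt] K^2/(1+\alpha\delta^2),&\beta>0.\end{cases}$$

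**Proof.** Since $p\ne K$, there is a $B\in\mathbb R^{2\times n}$ of rank two with $u=(1,p)B$ and $v=t(1,K)B$. Take $P=\operatorname{diag}(t,1)$ and $L=(1,0)$, and put $\gamma=\beta t^2$. Then $F_t(S)$ is the upper left entry of the inverse of

$$\begin{pmatrix}1/t+\alpha+\gamma&\alpha p+\gamma K\\ \alpha p+\gamma K&1+\alpha p^2+\gamma K^2\end{pmatrix}.$$

Taking the Schur complement gives

$$\frac1{F_t(S)}=\frac1t+\frac{\alpha+\gamma+\alpha\gamma\delta^2}{1+\alpha p^2+\gamma K^2},$$

and both limits follow. ∎
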